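# Preference-based Teaching of Unions of Overlapping Objects

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how many examples a preference-based teacher needs for a union of $k$ arbitrarily overlapping objects in $\mathbb R^d$, $d\ge2$. If the objects are scaled and translated copies of a strictly convex body, we show that the preference-based teaching dimension (PBTD) is at most $5k+\binom{k-2}{d}$. It is therefore linear in $k$ whenever $k\le d+3$. This threshold is sharp: for fixed $s\ge2$ and $k=d+2+s$, the worst case over all strictly convex bodies is $\Theta(k^s)$. For Euclidean balls, the PBTD equals $k+d\cdot\max\{k-d,0\}$ up to a factor $O(\log^2k)$. It is thus roughly quadratic in $k$ at $d=k/2$ and falls back to linear in higher dimensions. We also prove that unions and intersections of $k$ closed halfspaces have PBTD $\Theta(k)$, uniformly in $d\ge2$.

**Keywords:** preference-based teaching, overlapping unions, convex bodies, intersections of halfspaces

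## 1. Introduction

A basic question about any learning model is how the cost of a union depends on the number of its parts. For learning from random examples, the answer is governed by the VC-dimension. Unions of $k$ balls or halfspaces in $\mathbb R^d$ have VC-dimension $O(dk\log k)$ (Blumer et al., 1989), and for halfspaces this is tight once $d\ge4$ (Csikós et al., 2019). A helpful teacher can sometimes remove the dependence on $d$. In the preference-based model of Gao et al. (2017b), the learner returns its favorite among the consistent concepts, and six examples identify a halfspace in any dimension.

Gao et al. (2017a) initiated the study of geometric unions in this model. They showed that $3k$ examples suffice for $k$ *disjoint* scaled and translated copies of a convex body. For strictly convex bodies, they weakened disjointness to the requirement that no object covers the north pole of another. For unrestricted overlaps, they treated two balls and two cubes and left larger unions open.

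This paper addresses unrestricted overlaps for every $k$. We show that, for a strictly convex body, $5k$ examples suffice to teach all objects that are visible on the boundary of the union, in every dimension $d\ge2$. The learner then lacks only one kind of information. The visible objects may enclose cavities, and some of these may be filled by hidden objects. Enclosing a cavity takes $d+1$ convex sets, so there is little to hide unless $k$ exceeds $d$. This leads to the bound $5k+\binom{k-2}{d}$.

We then show that hidden objects do cause this extra cost. Every strictly convex body admits a linear bound for $k\le d+3$, whereas a small perturbation of the ball needs $\Omega(k^2)$ examples for $k=d+4$, $\Omega(k^3)$ examples for $k=d+5$, and so on. For the ball itself we determine the PBTD for all $k$ and $d\ge 2$ up to logarithmic factors. Raising the dimension first makes unions of $k$ balls harder to teach and then makes them easier.

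The upper bounds come from a general way of building preference relations out of adaptive probes. It also extends the dimension-free bound for one halfspace to unions and intersections of $k$ closed halfspaces. We take from Gao et al. (2017a) the use of hierarchical preferences and well-orderings, as well as the observation that copies of a convex body with a common pole are nested. In our protocol the "poles" are not fixed in advance but are found by the probes. Recovering a shape from contact points is also the theme of geometric probing (Cole and Yap, 1987), where the contacts are supplied by an oracle.

## 2. Preliminaries

A *sample* is a finite set of examples labeled 0 or 1. A *teaching set* for $L$ w.r.t. a class $\mathcal L$ is a sample consistent with $L$ and with no other member of $\mathcal L$. We write $\mathrm{TD}_{\min}(\mathcal L)$ for the least size of a teaching set of any member of $\mathcal L$.

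**Definition 1 (Gao et al., 2017b)** $\mathrm{PBTD}(\mathcal L)$ *is the least $b$ for which some strict partial order on $\mathcal L$, called the preference relation, has the following property. Every $L\in\mathcal L$ is consistent with a sample of size at most $b$ such that $L$ is preferred over all other concepts consistent with that sample.*

We will use the inequality

$$\mathrm{PBTD}(\mathcal L)\ \ge\ \sup\{\mathrm{TD}_{\min}(\mathcal L'):\ \emptyset\ne\mathcal L'\subseteq\mathcal L\text{ finite}\},\tag{1}$$

which holds with equality for finite $\mathcal L$ (Gao et al., 2017a,b).

**Geometric Classes.** Throughout, $d,k\ge2$. A *convex body* $C\subset\mathbb R^d$ is a compact convex set with non-empty interior. It is *strictly convex* if its boundary contains no segment. An *object* is a set $\lambda C+u$ with $\lambda\ge0$ and $u\in\mathbb R^d$. The class of unions of at most $k$ objects is $\mathcal L^C_k$, and we call it $\mathrm{BALLS}^d_k$ when $C$ is a ball.

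A collection of objects is *exposed* if each member has a boundary point that lies in no other member. Unions of at most $k$ objects forming an exposed collection make up the class $\mathcal L^C_k[\mathrm{exp}]$. This class contains all $k$-element sets, so Corollary 13 of Gao et al. (2017a) gives

$$k\le\mathrm{PBTD}(\mathcal L^C_k[\mathrm{exp}])\le\mathrm{PBTD}(\mathcal L^C_k).\tag{2}$$

A *cavity* of a compact set is a bounded connected component of its complement.

**Lemma 2 (Kovalev, 1988)** *A union of $m\ge1$ compact convex sets in $\mathbb R^d$ has at most $\binom{m-1}{d}$ cavities.*

This also follows from Alexander duality and the nerve theorem. They identify the number of cavities with the $(d-1)$-st Betti number of a simplicial complex on at most $m$ vertices. The $(d-1)$-cycles of the full simplex on $m$ vertices form a space of dimension $\binom{m-1}{d}$.

## 3. A General Upper Bound Technique

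**Definition 3** *A* probe *for a class $\mathcal L$ is a linearly ordered family of samples with the following property: if $L\in\mathcal L$ is consistent with any member of the family, then there is a first such member. This member is the* answer *of $L$, and its size is the* cost *of the answer. If no member is consistent with $L$, the answer is $\bot$ and costs nothing.*

A *probing scheme* applies probes one after another. The answers obtained so far determine whether it stops and, if not, which probe comes next. That probe only has to be a probe for the concepts giving these answers. The scheme must stop after finitely many steps on each concept.

The complete sequence of answers of a concept is its *transcript*. For a transcript $\tau$, let $\mathrm{cost}(\tau)$ be its total cost and $\mathcal L_\tau$ the class of concepts with transcript $\tau$.

**Lemma 4** *For every probing scheme,* $\mathrm{PBTD}(\mathcal L)\le\sup_\tau\big(\mathrm{cost}(\tau)+\mathrm{PBTD}(\mathcal L_\tau)\big)$.

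**Proof** Place $\bot$ after all samples of each probe. Two distinct transcripts first differ in their answers to one and the same probe. Hence the following rules define a strict partial order.

**Rule 1:** Between concepts with distinct transcripts, prefer the one whose answer comes *later* at the first difference.

**Rule 2:** Within $\mathcal L_\tau$, use an optimal preference relation for $\mathcal L_\tau$.

To teach $L\in\mathcal L_\tau$, present all samples in $\tau$ together with the sample that teaches $L$ within $\mathcal L_\tau$. Let $L'\ne L$ be consistent with these examples. If $L'\in\mathcal L_\tau$, Rule 2 prefers $L$. Otherwise, consider the first probe on which the answers differ. If $L$ answers $\bot$, Rule 1 prefers $L$. If $L$ answers with a sample, then $L'$ is consistent with that sample. The answer of $L'$ therefore comes earlier, and Rule 1 again prefers $L$. ■

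Our main probe finds a new boundary point of the target together with a normal direction.

**Lemma 5** *For every closed $K\subseteq\mathbb R^d$, there is a probe for the class of all closed sets $U\subseteq\mathbb R^d$, the* contact probe outside $K$, *with these properties.*

1. *If the answer is $\bot$, then $\partial U\subseteq K$.*
2. *Any other answer has the form $\{(z,0),(x,1)\}$, where $x\in\partial U\setminus K$ is a point of $U$ nearest to $z$.*

**Proof** Take all samples $\{(z,0),(x,1)\}$ with $z\in\mathbb Q^d$ and $0<\|z-x\|<\mathrm{dist}(z,K)$, where $\mathrm{dist}(z,\emptyset)=\infty$. Order them by the position of $z$ in a fixed enumeration of $\mathbb Q^d$, then by $\|z-x\|$, then lexicographically by $x$.

Suppose some sample is consistent with $U$, and take the first $z$ occurring in such a sample. The points of $U$ nearest to $z$ form a non-empty compact subset of $\partial U\setminus K$. Its lexicographically least element gives the first consistent sample.

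If there is a point $x\in\partial U\setminus K$, then every rational $z\notin U$ sufficiently close to $x$ yields a consistent sample. This proves the first property. ■

The lemma and its proof are also valid for $d=1$.

## 4. Upper Bounds on the PBTD of Unions of Overlapping Objects

**Theorem 6** *Let $C$ be a strictly convex body in $\mathbb R^d$. Then*

$$\mathrm{PBTD}(\mathcal L^C_k)\le5k+\binom{k-2}{d}\qquad\text{and}\qquad\mathrm{PBTD}(\mathcal L^C_k[\mathrm{exp}])\le5k.$$

**Proof** Let $U$ be the target. Our probing scheme maintains a finite set $R\subseteq\partial U$ of contact points and a union $M\subseteq U$ of *accepted* objects. Both are initially empty. A round consists of the following steps.

1. Apply the contact probe outside $M\cup R$. Stop if the answer is $\bot$. Otherwise, let $z$ and $x$ be the two points obtained.
2. Let $p$ be the maximizer of $\langle z-x,\cdot\rangle$ over $C$, which is unique by strict convexity. Put $B_\lambda=x+\lambda(C-p)$ for $\lambda\ge0$.
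3. If some $B_\lambda$ meets $R$, let $B^*$ be the one with the least such $\lambda$. Apply the probe consisting of the samples $\{(y,0)\}$ with $y\in B^*\cap\mathbb Q^d$, in the order of enumeration. If the answer is $\bot$, accept $B^*$ and add it to $M$.
4. Add $x$ to $R$.

The least $\lambda$ in Step 3 exists by compactness of $C$, and it is positive because $x\notin R$. The rational points of $B^*$ are therefore dense in $B^*$. Since $U$ is closed, $B^*$ is accepted exactly when $B^*\subseteq U$.

*Which objects are accepted.* Fix any representation of $U$ by at most $k$ objects, and consider one round. Strict convexity gives

$$B_\lambda\setminus\{x\}\subseteq\operatorname{int}B_\mu\qquad(0\le\lambda<\mu).\tag{3}$$

If an object of the representation contains $x$, then $x$ is its nearest point to $z$. So $x$ maximizes $\langle z-x,\cdot\rangle$ over that object, and the object is one of the $B_\lambda$. Let $B$ be the largest such object, and charge the round to $B$. Since objects are closed, $U$ coincides with $B$ near $x$.

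Suppose $B^*$ exists. It cannot be strictly smaller than $B$, for then (3) would put a point of $R\subseteq\partial U$ into the interior of $B$. If it is strictly larger, then (3) shows that $\partial B^*\setminus\{x\}$ misses $B$. As $d\ge2$, this set has points arbitrarily close to $x$, so $B^*\not\subseteq U$. We conclude:

- An object accepted in this round must be $B$.
- If $B$ already meets $R$, then $B^*=B$, and $B$ is accepted.

*The cost.* After the first round charged to $B$, the object $B$ meets $R$. A second such round accepts it, and once it is accepted, no later contact point lies in it. So each object is charged at most one round without acceptance, of cost at most 3, and at most one round with acceptance, of cost 2. The scheme stops with total cost at most $5k$.

*What remains to be taught.* The transcript $\tau$ determines the final sets $M$ and $R$, and

$$\partial U\subseteq M\cup R\subseteq U.$$

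Let $G$ be a component of $\mathbb R^d\setminus M$. The set $G\setminus R$ is connected and misses $\partial U$. It is therefore contained in $U$ or disjoint from $U$, and the former is possible only if $G$ is bounded. Thus $U$ is the union of $M$, $R$ and some cavities of $M$. One example from $G\setminus R$ for each cavity $G$ identifies $U$ within $\mathcal L_\tau$.

If $k$ objects were accepted, then $U=M$ for every $U\in\mathcal L_\tau$, and no further example is needed. Otherwise $M$ has at most $\binom{k-2}{d}$ cavities by Lemma 2. Lemma 4 now gives the first bound.

Finally, suppose that the representation is exposed. Each singleton in it lies in $\partial U\subseteq M\cup R$. Every other object $B$ has infinitely many boundary points that belong to no further object. These points lie in $\partial U$, so one of them lies in an accepted object, which can only be $B$. Hence $U=M\cup R$. Within $\mathcal L^C_k[\mathrm{exp}]$ the transcript thus determines the concept, and the second bound follows. ■

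**Corollary 7** *If $C$ is a strictly convex body and $k\le d+3$, then* $k\le\mathrm{PBTD}(\mathcal L^C_k)\le6k$.

For balls, the filled cavities can be taught much faster than one at a time. The next lemma is a known result: it follows from Theorem 58 of arXiv:2612.23478, which bounds the recursive teaching dimension in terms of the VC-dimension and the Littlestone dimension. For completeness, Appendix A contains a proof.

**Lemma 8** *A finite class $\mathcal H$ of VC-dimension at most $v$, where $v\ge1$, satisfies* $\mathrm{PBTD}(\mathcal H)=O\big(v\log(2+\log|\mathcal H|)\big)$.

**Theorem 9** *Let $r=\max\{k-d,0\}$. Then* $\mathrm{PBTD}(\mathrm{BALLS}^d_k)\le5k+O(dr\log^2k)$, *with an absolute implied constant.*

**Proof** Use the scheme from Theorem 6, and consider a transcript $\tau$ with $|\mathcal L_\tau|\ge2$. Then $M$ has a cavity, so at least $d+1$ balls were accepted. In particular, $d<k$.

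Choose a set $Y$ containing one point of $G\setminus R$ for each cavity $G$. Then $|Y|\le2^k$, and the concepts in $\mathcal L_\tau$ have distinct traces on $Y$. The accepted balls miss $Y$, so each trace is that of a union of at most $r$ balls.

Balls have VC-dimension $d+1$. By Blumer et al. (1989), the traces therefore have VC-dimension at most $v=2(d+1)r\log_2(3r)$. Sauer's lemma gives $\log_2|\mathcal L_\tau|\le v(k+1)$, which is polynomial in $k$. Now apply Lemmas 8 and 4. ■

## 5. Lower Bounds on the PBTD of Unions of Overlapping Objects

We construct "walls" with many tiny cavities that hidden objects can fill independently.

**Lemma 10** *Let $W_1,\dots,W_m$ be objects with non-empty interior, and let $Y$ be a finite set that misses their interiors. Suppose that for every $J\subseteq Y$ there is a union $H_J$ of at most $t$ objects such that*

$$H_J\cap Y=J\subseteq\operatorname{int}H_J\qquad\text{and}\qquad H_J\setminus J\subseteq\bigcup_i\operatorname{int}W_i.$$

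*Then* $\mathrm{PBTD}(\mathcal L^C_{m+t})\ge|Y|$.

**Proof** Choose disjoint open balls $N_y$ around the points $y\in Y$. Make them so small that, for every $J$, the ball $N_y$ lies in $H_J$ if $y\in J$ and misses $H_J$ otherwise. The compact sets $H_J\setminus\bigcup_yN_y$ are covered by the interiors of the $W_i$. They remain covered if we shrink each $W_i$ slightly towards one of its interior points.

Let $W$ be the union of the shrunken objects. It misses $Y$, and

$$L_J:=W\cup H_J=W\cup\bigcup_{y\in J}N_y$$

belongs to $\mathcal L^C_{m+t}$. The concepts $L_J$ and $L_{J\triangle\{y\}}$ are distinct and agree outside $N_y$. So every teaching set w.r.t. $\{L_J:J\subseteq Y\}$ meets every $N_y$, and (1) applies. ■

We obtain the walls from a product of simplices, using the standard correspondence between balls in $\mathbb R^d$ and halfspaces in $\mathbb R^{d+1}$ (see, e.g., Aurenhammer, 1987).

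**Lemma 11** *Let $s\ge2$, and let $p_1,\dots,p_s\ge2$ be integers with sum $d+1+s$. Then there exist in $\mathbb R^d$ at most $d+1+s$ balls $W_i$ of positive radius, a finite set $Y$, and distinct balls $B_\theta$ for $0<\theta<1$, such that:*

1. $|Y|=(p_1-1)(p_2-1)p_3\cdots p_s\ge2$.
2. *$Y$ misses the interiors of the $W_i$, and $O:=Y\cup\bigcup_i\operatorname{int}W_i$ is open.*
3. *$Y\subseteq\partial B_\theta$ and $B_\theta\subseteq O$ for all $\theta$.*

**Proof** Let $A$ consist of all tuples $u=(u^1,\dots,u^s)$ in which each $u^a\in\mathbb R^{p_a}$ has coordinate sum 1. This is a Euclidean affine space of dimension $d+1$. Its points with non-negative coordinates form a product of simplices $Q$. The face

$$F=\{u\in Q:u^1_1=u^2_1=0\}$$

has dimension $d-1\ge1$ and has $(p_1-1)(p_2-1)p_3\cdots p_s$ vertices. Define

$$g(u)=\|u\|^2+u^1_1+u^2_1,\qquad\Sigma=\{u\in A:g(u)=s\}.$$

On $F$ we have $g\le s$, with equality exactly at the vertices. At the other vertices of $Q$ we have $g>s$. Hence $\Sigma$ is a sphere of positive radius that contains an interior point $q$ of $Q$.

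Every vertex $w$ of $F$ is an isolated point of $\Sigma\cap Q$. To see this, let $u\in Q$, and let $1-\delta_a$ be the coordinate of $u^a$ in the position where $w^a$ has its 1. Then $\|u^a\|^2\le(1-\delta_a)^2+\delta_a^2$, and $u^a_1\le\delta_a$ for $a=1,2$. Therefore

$$g(u)\le s-\sum_a\delta_a(1-2\delta_a),$$

which is less than $s$ whenever $0<\max_a\delta_a<1/2$.

Let $\sigma:\Sigma\setminus\{q\}\to\mathbb R^d$ be the stereographic projection. For an affine function $f$ on $A$, the function $(1+\|y\|^2)f(\sigma^{-1}(y))$ equals $f(q)\|y\|^2$ plus an affine function of $y$. This polynomial depends linearly and injectively on $f$. If $f(q)>0$, the set

$$B(f):=\sigma(\Sigma\cap\{f\le0\})$$

is therefore a closed ball, a point or empty, and its interior is $\sigma(\Sigma\cap\{f<0\})$.

Let the $W_i$ be the sets $B(f)$ for the $d+1+s$ coordinate functions $f$, omitting those with empty interior. Let $Y$ be the image of the vertex set of $F$. The complement of $\bigcup_i\operatorname{int}W_i$ is $\sigma((\Sigma\cap Q)\setminus\{q\})$, and $Y$ consists of isolated points of this closed set. This proves the first two assertions.

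Finally, put $f_\theta=\theta u^1_1+(1-\theta)u^2_1$ and $B_\theta=B(f_\theta)$. The function $f_\theta$ vanishes on $F$ and is positive on $Q\setminus F$, which gives the third assertion. The balls $B_\theta$ have positive radius because $|Y|\ge2$. They are distinct because no two of the $f_\theta$ are proportional. ■

We first apply the construction to balls.

**Theorem 12** *For $k>d$,* $\mathrm{PBTD}(\mathrm{BALLS}^d_k)\ge d(k-d)/24$.

**Proof** Let $1\le t\le t_0:=\lceil d/2\rceil$. Use the construction above with $s=2$, $p_1=t+1$ and $p_2=d+2-t$. The points of $Y$ correspond to the pairs $(i,j)$ with $2\le i\le p_1$ and $2\le j\le p_2$. Thus $|Y|=t(d+1-t)\ge td/2$.

Given $J\subseteq Y$, consider for each of the $t$ values of $i$ the affine function

$$f=f_{1/2}-\delta\Big(u^1_i+\sum_{j:\,(i,j)\in J}u^2_j-\frac32\Big).$$

For $\delta>0$, it is negative at the vertices $(i,j)\in J$ of row $i$ and positive at all other vertices of $F$. As $\delta\to0$, the center and radius of $B(f)$ tend to those of $B_{1/2}$. So $B(f)\subseteq O$ for small $\delta$. The union $H_J$ of these $t$ balls satisfies the assumptions of Lemma 10. Hence $d+3+t$ balls force at least $td/2$ examples.

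Put $r=k-d$ and $k_0=d+3+t_0\le3d$. There are three cases.

- If $r\le6$, the claim follows from (2).
- If $r>6$ and $k\le k_0$, take $t=r-3\ge r/2$. This gives the bound $dr/4$.
- If $k>k_0$, apply Lemma 10 to $\lfloor k/k_0\rfloor\ge k/(6d)$ far-apart translates of the configuration with $t=t_0$. Each contributes at least $d^2/4$ points to $Y$, which gives the bound $kd/24$. ■

A slightly perturbed ball does much more, since a single copy of it can fill any prescribed set of cavities. The idea of encoding many patterns in the boundary of one convex body also underlies the example of Naszódi and Taschuk (2010), a body whose copies have infinite VC-dimension.

**Theorem 13** *Let $k=d+2+s$ with $2\le s\le d+1$. There is a strictly convex body $C\subset\mathbb R^d$ with smooth boundary such that*

$$\mathrm{PBTD}(\mathcal L^C_k)\ge\frac14\left\lfloor\frac{k-1}{s}\right\rfloor^s.$$

**Proof** Apply Lemma 11 with integers $p_a\ge\lfloor(k-1)/s\rfloor\ge2$ of sum $k-1$. There are at most $k-1$ walls, and $|Y|$ is at least the claimed bound.

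For a ball $B$ with center $c\ne y$, write $n(B,y)=(y-c)/\|y-c\|$. Two distinct balls with the same outer normal at a common boundary point have no other boundary point in common. Since $|Y|\ge2$, the map $\theta\mapsto n(B_\theta,y)$ is therefore injective for each $y\in Y$.

We can thus choose, one after another, balls $B^J$ for $J\subseteq Y$ from among the $B_\theta$ with the following property. The vectors $n(B^J,y)$, for $J\subseteq Y$ and $y\in Y$, are pairwise distinct and differ from all vectors $n(W_i,y')$ with $y'\in Y$. Indeed, each choice has to avoid only finitely many values of $\theta$.

Take a smooth function $h$ from the unit sphere to $[-1,1]$ that vanishes near every $n(W_i,y')$ and satisfies

$$h(n(B^J,y))=\begin{cases}1&\text{if }y\in J,\\-1&\text{if }y\in Y\setminus J.\end{cases}$$

For $\eta>0$, let

$$C=\{\rho n:\ \|n\|=1,\ 0\le\rho\le1+\eta h(n)\}.$$

For small $\eta$, the boundary of $C$ is $C^2$-close to the unit sphere, so $C$ is a strictly convex body. For a ball $B$ with center $c$ and radius $\rho$, write $\widetilde B=c+\rho C$. We check the assumptions of Lemma 10 for the walls $\widetilde W_i$ and the single objects $H_J=\widetilde{B^J}$.

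The choice of $h$ gives $H_J\cap Y=J\subseteq\operatorname{int}H_J$. It also gives an open neighborhood $N$ of $Y$, independent of $\eta$, on which each $\widetilde W_i$ coincides with $W_i$. In particular, $Y$ misses the interiors of the $\widetilde W_i$.

Let $Z\subseteq O$ be a compact neighborhood of $\bigcup_JB^J$. The compact set $Z\setminus N$ is covered by the interiors of the $W_i$, hence by those of the $\widetilde W_i$ when $\eta$ is small. The set $(Z\cap N)\setminus Y$ is covered by them too, since the walls are unchanged on $N$. Finally, $H_J\subseteq Z$ for small $\eta$. Thus

$$H_J\setminus J\subseteq Z\setminus Y\subseteq\bigcup_i\operatorname{int}\widetilde W_i,$$

and Lemma 10 applies with $t=1$. ■

**Corollary 14** *Let $P(k,d)$ be the maximum of* $\mathrm{PBTD}(\mathcal L^C_k)$ *over all strictly convex bodies $C\subset\mathbb R^d$. For fixed $s\ge2$ and $d\to\infty$, we have $P(d+2+s,d)=\Theta(d^s)$. Moreover, $\max_{d\ge2}P(k,d)=2^{\Theta(k)}$.*

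**Proof** The first assertion follows from Theorems 6 and 13, because $\binom{k-2}{d}=\binom{d+s}{s}$. For the second, use $\binom{k-2}{d}\le2^k$, and apply Theorem 13 for large $k$ with $s=\lfloor(k-1)/2\rfloor$ and $d=k-2-s$. ■

## 6. Unions and Intersections of Halfspaces

For halfspaces, probing gives linear bounds whatever the relation between $k$ and $d$. Let $\mathrm{UNION}^d_k$ and $\mathrm{POLY}^d_k$ be the classes of unions and of intersections, respectively, of at most $k$ closed halfspaces in $\mathbb R^d$.

**Theorem 15** $k/2\le\mathrm{PBTD}(\mathrm{UNION}^d_k)\le k+1$.

**Proof** Let $U$ be the target. First probe with the samples $\{(z,0)\}$, $z\in\mathbb Q^d$, in the order of enumeration. The answer $\bot$ means $U=\mathbb R^d$. Otherwise, move the origin to the point obtained. Every halfspace in $U$ then has the form $\{\ell\ge1\}$ with $\ell$ linear.

Suppose that the halfspaces given by $\ell_1,\dots,\ell_j$ have been found. On the open convex set $G=\{y:\ell_i(y)<1\text{ for all }i\le j\}$, define

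$$\varphi(y)=\|y\|^2+\sum_{i\le j}\frac{\ell_i(y)^2}{1-\ell_i(y)}.$$

This function is smooth and convex, has compact sublevel sets, and attains its minimum only at the origin. The samples $\{(x,1)\}$ with $x\in G$, ordered by $\varphi(x)$ and then lexicographically, therefore form a probe.

If the answer is $\bot$, then $U=\mathbb R^d\setminus G$ and we stop. Otherwise we obtain a minimizer $x\ne0$ of $\varphi$ on $U\cap G$. Fix a representation of $U$, and let $H$ be a halfspace in it that contains $x$. Then $x$ minimizes $\varphi$ on $H\cap G$. Since $\nabla\varphi(x)\ne0$,

$$H=\{y:\langle\nabla\varphi(x),y-x\rangle\ge0\}.$$

So one example reveals a new halfspace of the representation. The total cost is at most $k+1$, the transcript determines $U$, and Lemma 4 gives the upper bound.

For the lower bound, take distinct unit vectors $n_1,\dots,n_k$ in a two-dimensional subspace. No three tangents of a circle are concurrent. Hence, for small $\varepsilon>0$, no point lies in three of the strips $\{1\le\langle n_i,y\rangle\le1+\varepsilon\}$. Consider the concepts $\bigcup_i\{\langle n_i,y\rangle\ge b_i\}$ with $b\in\{1,1+\varepsilon\}^k$, which are distinct for small $\varepsilon$. Changing $b_i$ changes the concept only inside the $i$-th strip. Every teaching set w.r.t. this subclass must therefore meet all $k$ strips, and (1) applies. ■

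Intersections need a further idea, because the point of a polyhedron nearest to $z$ may lie on several facets and reveal none of them. Appendix B first locates a region that meets only one facet, and then applies the contact probe there.

**Theorem 16** $k/2\le\mathrm{PBTD}(\mathrm{POLY}^d_k)\le9k+1$.

## 7. Summary

Table 1 collects the bounds. The logarithmic gap for balls remains open, as does the order of $P(k,d)$ when $k$ is much larger than $d$. Theorem 6 relies on strict convexity and makes no assertion about cubes or boxes.

| Class | Range | Lower bound | Upper bound |
|---|---|---|---|
| $\mathcal L^C_k[\mathrm{exp}]$, every $C$ | all $k$ | $k$ | $5k$ |
| $\mathcal L^C_k$, every $C$ | $k\le d+3$ | $k$ | $6k$ |
| $\mathcal L^C_k$, worst $C$ | $k=d+2+s$, $2\le s\le d+1$ | $\frac14\lfloor(k-1)/s\rfloor^s$ | $5k+\binom{k-2}{s}$ |
| $\mathrm{BALLS}^d_k$ | $k>d$ | $\max\{k,\ d(k-d)/24\}$ | $O(d(k-d)\log^2k)$ |
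| $\mathrm{UNION}^d_k$ | all $k$ | $k/2$ | $k+1$ |
| $\mathrm{POLY}^d_k$ | all $k$ | $k/2$ | $9k+1$ |

Table 1: Bounds on the PBTD for $d,k\ge2$. The body $C$ is strictly convex.

## Appendix A. Proof of Lemma 8

The Littlestone dimension of a non-empty class is the largest depth of a complete binary tree, with points at its inner nodes, in which the labels along every branch are consistent with some concept. It is at most $\log_2$ of the class size, and it is 0 only for a one-element class. We use two standard facts.

- A class of Littlestone dimension $\ell$ has a deterministic online learner that makes at most $\ell$ mistakes (Littlestone, 1988).
- For an absolute constant $c$, every finite sequence of examples consistent with a member of $\mathcal H$ has a *net*. This is a subsequence of length at most $cv$ such that every member of $\mathcal H$ consistent with it errs on at most a tenth of the whole sequence (Haussler and Welzl, 1987; Blumer et al., 1989).

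Let $\mathcal G\subseteq\mathcal H$ have Littlestone dimension $\ell\ge1$. We claim that some sample of size at most $20cv$ restricts $\mathcal G$ to a non-empty class of Littlestone dimension less than $\ell/2$.

Suppose not. Put $T=20\lceil\ell/2\rceil\ge10\ell$, and process each string $b\in\{0,1\}^T$ in 20 equal blocks, starting with the class $\mathcal G$. For each block, follow its bits through a fixed tree of depth $\lceil\ell/2\rceil$ for the current class. Then restrict the class by a net for the resulting examples. The class stays non-empty, so by our supposition the required trees exist. We obtain $T$ points, of which the $i$-th depends only on the first $i-1$ bits of $b$. Any concept $L$ in the final class disagrees with $b$ on at most $T/10$ of these points.

We now count as in Ben-David et al. (2009). Run the online learner for $\mathcal G$ on these points, labeled by $L$. The string $b$ can be reconstructed bit by bit from two sets of positions: those where the learner errs, and those where $L$ disagrees with $b$. Both have size at most $T/10$. Since the binary entropy of $1/10$ is below $0.47$,

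$$2^T\le\Big(\sum_{i\le T/10}\binom Ti\Big)^2\le2^{0.94\,T}.$$

This contradiction proves the claim.

Applying the claim at most $1+\log_2\ell$ times isolates a single concept. Hence $\mathrm{TD}_{\min}(\mathcal G)\le20cv(1+\log_2\ell)$. The lemma follows from the equality case of (1). ■

## Appendix B. Proof of Theorem 16

The lower bound is proved as in Theorem 15, using the concepts $\bigcap_i\{\langle n_i,y\rangle\le b_i\}$. For the upper bound, fix well-orderings of the points and of the samples. Let $P$ be the target. We describe a probing scheme in three phases.

**Phase 1: the relevant subspace.** Let $N$ be the subspace of all $w$ such that $P+\mathbb Rw=P$. Its orthogonal complement has dimension at most $k$. We maintain a subspace $V\subseteq N^\perp$, initially $\{0\}$.

Probe with the samples $\{(z,0),(x,1)\}$ for which $x-z\in V^\perp$. Order them by $z$, then by $\|x-z\|$, then lexicographically by $x$. As in Lemma 5, this is a probe because $P$ is closed. If the answer is $\bot$, then $V^\perp\subseteq N$, so $V=N^\perp$ and the phase ends.

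Otherwise $x$ is a point of $P\cap(z+V^\perp)$ nearest to $z$. That set contains $x+N$, so $x-z$ is a non-zero vector in $N^\perp\cap V^\perp$. Enlarge $V$ by this vector and repeat. The phase costs at most $2k$. Afterwards $P=(P\cap V)+V^\perp$, so it suffices to identify $P\cap V$.

**Phase 2: an interior point.** Repeatedly probe with the well-ordered samples $\{(x,1)\}$, where $x\in V$ lies outside the affine hull of the points already obtained in this phase. Stop at the answer $\bot$. This costs at most $k+1$. If at most one point was obtained, then $P\cap V$ is identified.

Otherwise the points are affinely independent and span the affine hull of $P\cap V$, and their centroid is a relative interior point. Identify this hull isometrically with $\mathbb R^e$, with the centroid as origin. From now on write $P$ for $P\cap V$. It has an irredundant description

$$P=\{y\in\mathbb R^e:\ell_i(y)\le1\text{ for all }i\}$$

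by at most $k$ linear functions.

**Phase 3: the facets.** Let $K\supseteq P$ be the intersection of the facet halfspaces found so far, initially $\mathbb R^e$. Each round uses three probes.

*Step 1.* Probe with the well-ordered samples $\{(z,0)\}$, $z\in\operatorname{int}K$. If the answer is $\bot$, then $P=K$ and we stop. Otherwise we obtain a point $z\in\operatorname{int}K\setminus P$.

*Step 2.* Let $D_n$ be the open ball of radius $n^{-e-1}$ around $z+(n^{-1},n^{-2},\dots,n^{-e})$. Consider only $n\ge n_0$, where $n_0$ is the least index from which on $D_n\subseteq\operatorname{int}K$. Define the open convex sets

$$T_n=\{\lambda y:\lambda>0,\ y\in D_n\}\cap\operatorname{int}K.$$

Call $n$ *bad* if $P$ meets $D_n$ or if $T_n\setminus P$ is not convex.

Only finitely many $n$ are bad. First, $D_n$ misses the closed set $P$ for large $n$. Second, a non-zero linear function agrees on $D_n$, up to an error $O(n^{-e-1})$, with a non-zero polynomial in $1/n$ of degree at most $e$. It therefore has no zero in $D_n$ for large $n$. Applied to the differences $\ell_i-\ell_j$, this shows that for large $n$ a single $\ell_i$ is maximal throughout $D_n$, and hence throughout $T_n$. Then $T_n\setminus P=T_n\cap\{\ell_i>1\}$ is convex.

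An index $n$ is bad exactly when $P$ is consistent with a *witness* for $n$. A witness is either a positive example in $D_n$ or three collinear points of $T_n$ labeled $0,1,0$ in this order. Order the witnesses, each indexed by its $n$, by *decreasing* $n$ and then by the well-ordering. Since only finitely many indices are bad, this is a probe. Its answer reveals the largest bad index or shows that there is none. Either way, we obtain an index $n$ that is not bad.

*Step 3.* The convex set $T_n$ contains $D_n$, which misses $P$. It also contains points near the origin, which lie in $P$. So it meets $\partial P$. The contact probe outside $\mathbb R^e\setminus T_n$ therefore returns a point $z'\notin P$ and its nearest point $x\in T_n\cap\partial P$.

Suppose that $\ell_i(x)=\ell_j(x)=1$ for some $i\ne j$. Then $\ell_i$ and $\ell_j$ are linearly independent, so some $w$ satisfies $\ell_i(w)>0>\ell_j(w)$. For small $\varepsilon>0$, both points $x\pm\varepsilon w$ lie in $T_n\setminus P$, contradicting the convexity of that set.

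Hence $x$ lies on exactly one facet, whose halfspace must be $\{y:\langle z'-x,y-x\rangle\le0\}$. This facet is new because $x\in\operatorname{int}K$.

Each round finds a new facet at cost at most $1+3+2=6$. The transcript determines the target, and its total cost is at most $2k+(k+1)+6k=9k+1$. Lemma 4 completes the proof. ■
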